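\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ox}{\otimes}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\hb}{\bar h}
\newcommand{\Jt}{\widetilde J}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Optimal Passive Environment Assistance\\
for Quantum Non-Demolition Gates\\ above an Energy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A passive helper chooses the initial state of the environment of a quantum channel. For Gaussian interactions, the resulting capacities are given by multi-letter formulas in which this state may be non-Gaussian and entangled across channel uses. We evaluate these formulas for a family of interactions.

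We first find all Gaussian unitaries, on any finite number of modes, that give a degradable channel for every helper state. With one mode per system they are the quantum non-demolition gates $\exp(-i\gamma\hat p_A\hat x_E)$, up to input phase rotations and local Gaussian unitaries at the outputs.

For these gates we prove an explicit single-letter formula for the quantum capacity, attained by independent squeezed vacua in the environment. It holds for every photon budget of the helper, provided that the sender's budget $P_A$ satisfies $(2P_A+1)^2\ge 61+30\gamma^4$. Some lower bound on $P_A$ is necessary. If $\gamma\le1$ and the two parties share one budget, we obtain the capacity at all energies.

We also determine the classical capacity with a helper, for $P_A$ above a threshold depending only on $\gamma$, and the classical capacity with conferencing encoders at all energies. The main tool is a sharp entropy power inequality for the entanglement that the gate generates.
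\end{abstract}

\section{Introduction}
\label{sec:intro}

A noisy quantum channel arises from a unitary interaction between a signal and an environment, and it depends on the state in which the environment starts. When a third party may choose this state, without knowing the message, one speaks of passive environment assistance \cite{KMWY1,KMWY2}. Oskouei, Mancini and Winter \cite{OMW} studied this model for Gaussian unitaries, with photon budgets for sender and helper. They proved multi-letter capacity formulas, and evaluated the unconstrained quantum capacity of beam splitters and amplifiers for a helper restricted to Gaussian product states. They closed by asking for unitaries that are degradable for all helper states, and for unitaries for which one of the general formulas is both non-trivial and computable.

The obstacle is that the best helper state need not be Gaussian. For a beam splitter, non-Gaussian states give positive quantum capacity at every non-zero transmissivity \cite{LPGH}, and ideal Gottesman--Kitaev--Preskill states can make transmission perfect \cite{WJ}; see also \cite{VLWJ}. Much is now known about optimal inputs to a \emph{fixed} Gaussian channel, both for quantum communication \cite{WPG,WQ,MCFGL,Pirandola} and for classical communication \cite{Ji,ALG,GA}. Those results do not compare different helper states. The entropy photon-number inequality \cite{EPnI} lets both inputs of a beam splitter vary, but it bounds one entropy from below, whereas a capacity involves a difference of two.

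Here we answer both questions. The universally degradable two-mode Gaussian unitaries turn out to be the quantum non-demolition (QND) gates $W_\gamma=\exp(-i\gamma\hat p_A\hat x_E)$, up to input phase rotations and local Gaussian unitaries at the outputs. They lie outside the normal form used in \cite{OMW}. Let $P_A$ and $P_E$ be the mean photon numbers per mode available to sender and helper. Our main result is that, whenever $(2P_A+1)^2\ge61+30\gamma^4$,
\begin{equation}
\label{eq:main}
Q_H(W_\gamma;P_A,P_E)=\max_{\substack{u+v=2P_A+1\\ uv\ge1/4}}
\left[g\Bigl(\sqrt{(u+\gamma^2s)v}\Bigr)-g\Bigl(\sqrt{\tfrac14+\gamma^2sv}\Bigr)\right].
\end{equation}
Here $s=P_E+\frac12-\sqrt{P_E(P_E+1)}$, and $g(\nu)$ is the entropy of a Gaussian mode with symplectic eigenvalue $\nu$. For the SUM gate, $\gamma=1$, this covers all $P_A\ge4.3$ and all $P_E\ge0$. In this range, neither non-Gaussianity nor entanglement across uses is of any benefit to the helper.

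The converse rests on two estimates. The first is a sharp lower bound on the entropy leaked to the environment, in terms of the differential entropies of the two coupled quadratures. Sharp bounds on entanglement through second moments are known \cite{Adesso}; the entropic form is what allows us to treat mixed signal states. Its proof uses the doubling method of Lieb \cite{Lieb} and of Geng and Nair \cite{GN}. The second estimate controls heavy tails of the helper state. It combines the optimality conditions of rate-distortion theory \cite{Csiszar} with a stability bound for the logarithmic Sobolev inequality, in the spirit of \cite{FIL,ELS}. Holevo \cite{Holevo22} earlier used a logarithmic Sobolev inequality to prove Gaussian optimality for noisy homodyne detection.

\medskip
Section \ref{sec:model} sets up the model and states the two estimates. Section \ref{sec:quantum} classifies the universally degradable Gaussian unitaries and proves Eq.~\eqref{eq:main}. Section \ref{sec:classical} treats classical communication, with a helper and with conferencing encoders, and Section \ref{sec:conclusion} lists what is left open. Appendices \ref{app:epi} and \ref{app:loc} prove the two estimates, and Appendix \ref{app:class} completes the classification.

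\section{System model and notation}
\label{sec:model}

Logarithms are natural. For $n$ modes, $\hat x$ and $\hat p$ are the vectors of quadratures, with $[\hat x_j,\hat p_k]=i\delta_{jk}$. A state $\rho$ \emph{respects the budget} $P$ if
\[
\Tr\rho\,(|\hat x|^2+|\hat p|^2)\le n(2P+1).
\]
Let $W:AE\to BF$ be a Gaussian unitary. Alice holds $A$, the helper holds $E$, and Bob receives $B$. A helper state $\eta$ on $E^n$ defines the channel
\[
\cN_\eta(\rho)=\Tr_{F^n}W^{\ox n}(\rho\ox\eta)W^{\dagger\ox n},
\]
and tracing over $B^n$ instead defines $\widetilde\cN_\eta$.

We start from the coding theorems of \cite[Thms.~10, 13 and 18]{OMW}. They give the quantum capacity with a helper, the classical capacity with a helper, and the classical capacity with conferencing encoders as
\begin{align}
Q_H(W;P_A,P_E)&=\sup\tfrac1n\,I_c(\rho;\cN_\eta),\label{eq:QH}\\
C_H(W;P_A,P_E)&=\sup\tfrac1n\,\chi\bigl(\{\pi_j,\cN_\eta(\rho_j)\}\bigr),\label{eq:CH}\\
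C_{\rm conf}(W;P_A,P_E)&=\sup\tfrac1n\,\chi\bigl(\{\pi_j,\cN_{\eta_j}(\rho_j)\}\bigr).\label{eq:Cconf}
\end{align}
Here $I_c$ is the coherent information and $\chi$ the Holevo quantity. The suprema run over $n$ and over states, or ensembles, whose averages on $A^n$ and $E^n$ respect the budgets $P_A$ and $P_E$. Restricting the helper to product states gives $Q_{H\ox}$ and $C_{H\ox}$, and restricting to Gaussian product states gives $Q_{GH\ox}$. Both $I_c$ and $\chi$ are convex in the channel, by joint convexity of the relative entropy $D$.

\subsection{Gaussian states}

Let $g(\nu)=(\nu+\frac12)\ln(\nu+\frac12)-(\nu-\frac12)\ln(\nu-\frac12)$, and put $G(t):=g(\sqrt t)$ for $t\ge\frac14$. A Gaussian mode with uncorrelated quadratures of variances $U$ and $V$ has entropy $G(UV)$. Expanding $g'$ gives
\[
2tG'(t)=\sum_{k\ge0}\frac{(4t)^{-k}}{2k+1},\qquad
2\bigl(t-\tfrac14\bigr)G'(t)=1-\sum_{k\ge1}\frac{2\,(4t)^{-k}}{4k^2-1}.
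\]
We record three consequences.
\begin{itemize}
\item[(G1)] $G$ is increasing and strictly concave, $G(\frac14)=0$, and $G'(t)\to\infty$ as $t\downarrow\frac14$.
\item[(G2)] $2tG'(t)$ decreases to $1$, and $G(t)-\frac12\ln t$ increases from $\ln2$ to $1$.
\item[(G3)] $\kappa(z):=2zG'(\frac14+z)$ increases from $0$ to $1$ on $(0,\infty)$. Hence $\ell\mapsto G(\frac14+e^{2\ell})$ is increasing and convex, with slope $\kappa(e^{2\ell})$.
\end{itemize}
For $UV>\frac14$, let $\tau$ be the product of $n$ centred Gaussian modes with variances $U$ and $V$. Since $\ln\tau$ is quadratic, every $n$-mode state $\sigma$ of finite energy satisfies
\begin{equation}
\label{eq:gibbs}
S(\sigma)=nG(UV)+G'(UV)\Bigl[V\bigl(\Tr\sigma|\hat x|^2-nU\bigr)+U\bigl(\Tr\sigma|\hat p|^2-nV\bigr)\Bigr]-D(\sigma\|\tau).
\end{equation}

\subsection{Differential entropy and Fisher information}

Let $Y$ be a random vector in $\R^n$ with density $f$, finite second moment and differential entropy $h(Y)$. We write
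\[
\hb(Y):=h(Y)-\tfrac n2\ln(2\pi e),\qquad N(Y):=e^{2\hb(Y)/n},\qquad J(Y):=4\int|\nabla\sqrt f|^2 .
\]
Thus $N$ is the entropy power and $J$ the Fisher information. When $J(Y)<\infty$, the Gaussian logarithmic Sobolev inequality \cite{Stam,Gross} states that
\begin{equation}
\label{eq:lsi}
\Delta(Y):=J(Y)-n+2\hb(Y)\ge0,\qquad\text{and, by scaling,}\qquad N(Y)J(Y)\ge n .
\end{equation}
If $Y$ is the outcome of measuring $\hat x$ on a state $\sigma$ of finite energy, then
\begin{equation}
\label{eq:fisher}
J(Y)\le4\Tr\sigma|\hat p-p_0|^2\qquad\text{for every }p_0\in\R^n .
\end{equation}
For a wave function $\psi$ this follows from $|\nabla|\psi||\le|\nabla\psi|$, and for mixed states from the convexity of $J$. The same holds with $\hat x$ and $\hat p$ exchanged. In particular, both outcomes have finite differential entropy.

\subsection{The QND gate}

For $\gamma>0$, the gate $W_\gamma=\exp(-i\gamma\hat p_A\hat x_E)$ acts as
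\begin{equation}
\label{eq:qnd}
\hat x_B=\hat x_A+\gamma\hat x_E,\qquad \hat p_B=\hat p_A,\qquad
\hat x_F=\hat x_E,\qquad \hat p_F=\hat p_E-\gamma\hat p_A .
\end{equation}
With a Gaussian environment it gives the channels of class $B_1$ in \cite{Holevo07}. For $n$ uses and any $\eta$, let $Y$ be the outcome of measuring $\gamma\hat x_E$ on $\eta$. Then $\cN_\eta$ equals
\[
\cN_Y(\rho):=\E\,e^{-iY\cdot\hat p}\rho\,e^{iY\cdot\hat p}.
\]

For two probability laws $P_X$ and $P_Y$ on $\R^n$, consider the unit vectors $e_x(y)=e^{-ix\cdot y}$ in $L^2(P_Y)$, and define
\begin{equation}
\label{eq:Sdef}
\Ent(X,Y):=S\Bigl(\int P_X(dx)\,\proj{e_x}\Bigr).
\end{equation}
If $X$ is the outcome of measuring $\hat p$ on $\rho$, the state in Eq.~\eqref{eq:Sdef} is the output of the channel complementary to $\cN_Y$. So, for $\rho$ of finite energy and $Y$ of finite second moment,
\begin{equation}
\label{eq:Ic}
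I_c(\rho;\cN_Y)=S(\cN_Y(\rho))-\Ent(X,Y),
\qquad\text{and}\qquad S(\cN_Y(\rho))=\Ent(X,Y)\ \text{ for pure }\rho .
\end{equation}
In particular, $\Ent(X,Y)$ is the entanglement that the gate creates from a pure product state. Our first estimate bounds it from below.

\begin{theorem}
\label{thm:epi}
Let $X$ and $Y$ be random vectors in $\R^n$ with finite second moments and finite differential entropies. Then
\begin{equation}
\label{eq:epi}
\Ent(X,Y)\ge n\,G\bigl(\tfrac14+N(X)N(Y)\bigr),
\end{equation}
with equality if both are isotropic Gaussians. Equivalently, by {\rm(G3)}, for every $z>0$,
\begin{equation}
\label{eq:epilin}
\Ent(X,Y)\ge nG\bigl(\tfrac14+z\bigr)+\kappa(z)\Bigl[\hb(X)+\hb(Y)-\tfrac n2\ln z\Bigr].
\end{equation}
\end{theorem}

We also need an upper bound on Bob's entropy, and the variance of the noise is too crude for this. A helper with many photons can put a small probability very far from the origin, which raises the variance but hardly changes any entropy. The second estimate splits the noise into components for which the variance is an adequate measure.

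\begin{lemma}
\label{lem:loc}
Let $0<s<\frac12$ and $\alpha\le(1+128s^2)/33$. Let $\eta$ be an $n$-mode state of finite energy, let $\xi$ be the outcome of measuring $\hat x/\sqrt s$ on it, and put
\[
\epsilon_E:=\Tr\eta\,(|\hat x|^2+|\hat p|^2)-n\Bigl(s+\frac1{4s}\Bigr).
\]
Then there is a random vector $Z$, with $\E[\xi|Z]=Z$ and $\hb(\xi|Z)$ finite, such that
\begin{equation}
\label{eq:loc}
\alpha\bigl(\E|\xi-Z|^2-n\bigr)-2\hb(\xi|Z)\le\frac{4s(1-\alpha)}{1-4s^2}\,\epsilon_E .
\end{equation}
\end{lemma}

The proofs are in Appendices \ref{app:epi} and \ref{app:loc}. The hypotheses of the lemma force $\alpha<1$, so the coefficient of $\epsilon_E$ is positive.

\section{Quantum communication}
\label{sec:quantum}

\subsection{Universal (anti-)degradability}

Following \cite{OMW}, a unitary is \emph{universally degradable} if, for every state $\eta$ of $E$, there is a channel $\mathcal D$ with $\widetilde\cN_\eta=\mathcal D\circ\cN_\eta$. Exchanging $B$ and $F$ defines \emph{universally anti-degradable}. Up to a displacement, the quadrature vectors of a Gaussian unitary are related by
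\[
\hat{\boldsymbol r}_B=\boldsymbol M\hat{\boldsymbol r}_A+\boldsymbol N\hat{\boldsymbol r}_E,\qquad
\hat{\boldsymbol r}_F=\boldsymbol O\hat{\boldsymbol r}_A+\boldsymbol P\hat{\boldsymbol r}_E .
\]
Let $\boldsymbol\Sigma$ be the symplectic form of $A$.

\begin{theorem}
\label{thm:class}
A Gaussian unitary on finitely many modes is universally degradable if and only if $\boldsymbol O\boldsymbol\Sigma\boldsymbol O^\top=0$. It is universally anti-degradable if and only if $\boldsymbol M\boldsymbol\Sigma\boldsymbol M^\top=0$.
\end{theorem}

The first condition says that the quadratures of $A$ that reach $F$ commute with one another. The proof is in Appendix \ref{app:class}. For beam splitters and amplifiers we recover \cite[Thm.~7]{OMW}, including the transmissivities that were checked there only numerically.

\begin{corollary}
\label{cor:qnd}
Let $A$, $E$, $B$ and $F$ be single modes. A Gaussian unitary is universally degradable if and only if it equals $W_\gamma$ for some $\gamma\ge0$, up to phase rotations of $A$ and $E$ and local Gaussian unitaries on $B$ and $F$.
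\end{corollary}

\begin{proof}
The condition reads $\det\boldsymbol O=0$, and the commutation relations of $F$ then give $\det\boldsymbol P=1$. Applying $\boldsymbol P^{-1}$ to $F$ gives $\hat{\boldsymbol r}_F=\hat{\boldsymbol r}_E+\boldsymbol O'\hat{\boldsymbol r}_A$, with $\boldsymbol O'$ of rank at most one. A rotation of $A$ and a common rotation of $E$ and $F$ bring this to the form \eqref{eq:qnd}. The quadratures of $B$ span the symplectic complement of those of $F$, so they are fixed up to a Gaussian unitary on $B$. The converse follows from Theorem \ref{thm:class}.
\end{proof}

These operations change neither the budgets nor the capacities, and $\gamma=0$ gives the noiseless channel. So it remains to study $W_\gamma$ with $\gamma>0$.

\subsection{The energy-constrained quantum capacity}

Let Alice use Gaussian modes with variances $u$ in $\hat x$ and $v$ in $\hat p$. Let the helper use squeezed vacua with variance $s$ in $\hat x$. By Eq.~\eqref{eq:Ic}, the coherent information per use is
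\begin{equation}
\label{eq:F}
R(u,v,s):=G\bigl((u+\gamma^2s)v\bigr)-G\bigl(\tfrac14+\gamma^2sv\bigr).
\end{equation}
It vanishes for $uv=\frac14$ and is positive for $uv>\frac14$. The smallest variance that the helper can afford is
\[
s(P_E):=P_E+\tfrac12-\sqrt{P_E(P_E+1)},
\]
the root $s\le\frac12$ of $s+1/(4s)=2P_E+1$. Define
\[
R^*(P_A,P_E):=\max\bigl\{R(u,v,s(P_E)):\ u+v=2P_A+1,\ uv\ge\tfrac14\bigr\},
\]
which is the right-hand side of Eq.~\eqref{eq:main}.

\begin{theorem}
\label{thm:Q}
Let $\gamma>0$.
\begin{enumerate}
\item[(i)] If $(2P_A+1)^2\ge61+30\gamma^4$, then for every $P_E\ge0$,
\[
Q_H(W_\gamma;P_A,P_E)=Q_{H\ox}(W_\gamma;P_A,P_E)=Q_{GH\ox}(W_\gamma;P_A,P_E)=R^*(P_A,P_E).
\]
\item[(ii)] If $\gamma\le1$, then for every joint budget $P\ge0$,
\[
\sup_{P_A+P_E=P}Q_H(W_\gamma;P_A,P_E)=\max_{P_A+P_E=P}R^*(P_A,P_E).
\]
\end{enumerate}
\end{theorem}

We first show that a tangent plane to the Gaussian rate bounds the coherent information of all inputs, at every block length. For a point $(u,v,s)$, abbreviate
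\[
y=\gamma^2s,\qquad t_B=(u+y)v,\qquad t_F=\tfrac14+yv,\qquad b=G'(t_B),\qquad c=G'(t_F).
\]
Then
\begin{equation}
\label{eq:grad}
\partial_uR=bv,\qquad \partial_vR=b(u+y)-cy,\qquad \partial_sR=-\gamma^2v(c-b).
\end{equation}

\begin{proposition}
\label{prop:tangent}
Let $u,v>0$ with $uv>\frac14$, and let $0<s<\frac12$. Suppose that $\partial_uR=\partial_vR=:\lambda$ at this point, and that
\begin{equation}
\label{eq:cond}
\frac bc\le\frac{1+128s^2}{33}.
\end{equation}
Then, for all $n$ and all $n$-mode states $\rho$ and $\eta$ of finite energy,
\begin{equation}
\label{eq:tangent}
I_c(\rho;\cN_\eta)\le nR(u,v,s)+\lambda\epsilon_A+\mu\epsilon_E,
\qquad \mu:=\frac{4s^2\gamma^2v(c-b)}{1-4s^2}.
\end{equation}
Here $\epsilon_A:=\Tr\rho(|\hat x|^2+|\hat p|^2)-n(u+v)$, $\epsilon_E$ is as in Lemma \ref{lem:loc}, and $\lambda,\mu>0$.
\end{proposition}

\begin{proof}
Put $\epsilon_x=\Tr\rho|\hat x|^2-nu$ and $\epsilon_p=\Tr\rho|\hat p|^2-nv$, so that $\epsilon_A=\epsilon_x+\epsilon_p$. Let $X$ be the outcome of measuring $\hat p$ on $\rho$. Its relative entropy with respect to the centred isotropic Gaussian of variance $v$ is
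\begin{equation}
\label{eq:DX}
D_X=\frac n2\ln v+\frac{\epsilon_p}{2v}-\hb(X)\ge0 .
\end{equation}

Apply Lemma \ref{lem:loc} to $\eta$ with $\alpha=b/c$. Let $\xi_\zeta$ have the law of $\xi-\zeta$ given $Z=\zeta$, and let $\cN_\zeta$ be the channel with noise $\sqrt y\,\xi_\zeta$. The noise of $\cN_\eta$ is $\sqrt y\,\xi$, so $\cN_\eta$ is a mixture of the channels $\cN_\zeta$, each followed by a displacement. Convexity and Eq.~\eqref{eq:Ic} give
\begin{equation}
\label{eq:mix}
I_c(\rho;\cN_\eta)\le\int P_Z(d\zeta)\Bigl[S(\cN_\zeta(\rho))-\Ent\bigl(X,\sqrt y\,\xi_\zeta\bigr)\Bigr].
\end{equation}

For the first term, use Eq.~\eqref{eq:gibbs} with $U=u+y$ and $V=v$. The noise is centred, so it adds $y\E|\xi_\zeta|^2$ to the second moment of $\hat x$. It leaves the law of $\hat p$ unchanged, so measuring $\hat p$ shows that $D(\cN_\zeta(\rho)\|\tau)\ge D_X$. Hence
\begin{equation}
\label{eq:SB}
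S(\cN_\zeta(\rho))\le nG(t_B)+bv\,\epsilon_x+b(u+y)\epsilon_p+bvy\bigl(\E|\xi_\zeta|^2-n\bigr)-D_X .
\end{equation}
For the second term, use Eq.~\eqref{eq:epilin} with $z=yv$, for which $\kappa:=\kappa(z)=2cyv<1$. By Eq.~\eqref{eq:DX},
\begin{equation}
\label{eq:SF}
\Ent\bigl(X,\sqrt y\,\xi_\zeta\bigr)\ge nG(t_F)+cy\,\epsilon_p-\kappa D_X+\kappa\hb(\xi_\zeta).
\end{equation}
Insert both bounds into Eq.~\eqref{eq:mix}. Using Eq.~\eqref{eq:grad} and $bvy=\kappa\alpha/2$, we get
\[
I_c(\rho;\cN_\eta)\le nR+\lambda\epsilon_A-(1-\kappa)D_X
+\frac\kappa2\Bigl[\alpha\bigl(\E|\xi-Z|^2-n\bigr)-2\hb(\xi|Z)\Bigr].
\]
The term with $D_X$ is not positive, and by Eq.~\eqref{eq:loc} the last term is at most $\mu\epsilon_E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Q}]
The Gaussian product inputs above give $Q_H\ge Q_{H\ox}\ge Q_{GH\ox}\ge R^*$. It remains to prove the upper bounds.

(i) First let $P_E>0$, so that $s=s(P_E)<\frac12$. Put $T=2P_A+1$, and let $(u,v)$ attain $R^*$. The maximum is positive, so $uv>\frac14$, and therefore $\partial_uR=\partial_vR$.

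We check condition \eqref{eq:cond}. Since $t_B>t_F$, property (G2) gives
\[
\frac bc\le\frac{t_F}{t_B},\qquad
\frac12\ln\frac{t_B}{t_F}\le R(u,v,s)\le\frac12\ln\frac{t_B}{t_F}+1-\ln2 .
\]
These bounds hold at every point with $uv>\frac14$. Compare the upper bound on $R$ at the maximizer with the lower bound at $u=v=T/2$. With $\theta:=e^2/4$, this yields
\[
\frac bc\le\theta\,\frac{\frac14+yT/2}{(T/2+y)T/2}
\le\frac\theta{T^2}+\frac{2\theta\gamma^2s}{T}
\le\frac1{T^2}\Bigl(\theta+\frac{33}{128}\theta^2\gamma^4\Bigr)+\frac{128}{33}s^2,
\]
where the last step is the inequality of arithmetic and geometric means. Since $33\theta<61$ and $33^2\theta^2/128<30$, the hypothesis on $T$ gives Eq.~\eqref{eq:cond}.

States that respect the budgets have $\epsilon_A\le0$ and $\epsilon_E\le0$. So Proposition \ref{prop:tangent} and Eq.~\eqref{eq:QH} give $Q_H\le R^*$. The case $P_E=0$ follows because $Q_H$ is non-decreasing in $P_E$ and $R^*$ is continuous.

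(ii) For $P=0$ both sides vanish. For $P>0$, maximize $R$ over the compact set
\[
u,v,s>0,\qquad uv\ge\tfrac14,\qquad u+v+s+\frac1{4s}=2P+2 .
\]
The maximum is positive, so $uv>\frac14$ and $b<c$. The Lagrange conditions are $\partial_uR=\partial_vR=\lambda$ and $\partial_sR=\lambda\bigl(1-1/(4s^2)\bigr)$. By Eq.~\eqref{eq:grad}, they imply $s<\frac12$ and $\mu=\lambda$, that is,
\[
\frac{b/c}{1-b/c}=\gamma^2\,\frac{4s^2}{1-4s^2}.
\]
For $\gamma\le1$ we conclude that $b/c\le4s^2$, which implies Eq.~\eqref{eq:cond}. Every division of the joint budget has $\epsilon_A+\epsilon_E\le0$, so Eq.~\eqref{eq:tangent} gives $Q_H\le R(u,v,s)$. Since $s<\frac12$, this value is $R^*$ for one particular division.
\end{proof}

\begin{remark}
For fixed $P_E$ and $P_A\to\infty$, the theorem gives
\[
Q_H(W_\gamma;P_A,P_E)=\frac12\ln\frac{4P_A}{\gamma^2}+\operatorname{arsinh}\sqrt{P_E}+o(1).
\]
Indeed, (G2) and (G3) give $G(t)\le1+\frac12\ln t$ and $G(\frac14+z)\ge1+\frac12\ln z$. Hence $R\le\frac12\ln(1+T/y)$, and $v=\sqrt T$ attains this bound up to $o(1)$. So in this limit the helper adds exactly its squeezing parameter to the capacity.
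\end{remark}

\begin{remark}
\label{rem:sharing}
Part (i) fails without a lower bound on $P_A$. Fix $P_E>0$ and let $P_A\to0$. Concavity of $G$ gives $R\le c\,(uv-\frac14)$, so $R^*=O(P_A)$. Instead, both parties can spend their photons on a fixed fraction $\phi$ of the uses, with $u=v$. This achieves the rate
\[
P_A\,G'\bigl(\tfrac14+\tfrac12\gamma^2s(P_E/\phi)\bigr)+o(P_A).
\]
By (G1) the coefficient is unbounded as $\phi\to0$. Therefore $Q_H/P_A\to\infty$.
\end{remark}

\section{Classical communication}
\label{sec:classical}

\subsection{Capacity with a helper}

For classical messages, let Alice use squeezed states with variance $u$ in $\hat x$. She displaces them in $\hat p$ by Gaussian amounts of variance $v-1/(4u)$. With the same helper as before, the Holevo quantity per use is
\[
K(u,v,s):=G\bigl((u+\gamma^2s)v\bigr)-G\Bigl(\frac14+\frac{\gamma^2s}{4u}\Bigr).
\]
For a fixed Gaussian helper, the classical capacity is covered by \cite{ALG}. The next theorem also optimizes over the helper.

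\begin{theorem}
\label{thm:C}
For every $\gamma>0$ there is a $P_0(\gamma)<\infty$ such that, for all $P_A\ge P_0(\gamma)$ and all $P_E\ge0$,
\[
C_H(W_\gamma;P_A,P_E)=C_{H\ox}(W_\gamma;P_A,P_E)=\max_{\substack{u+v=2P_A+1\\ uv\ge1/4}}K(u,v,s(P_E)).
\]
\end{theorem}

\begin{proof}
Only the upper bound needs proof, and as before we may assume $P_E>0$. Let $(u,v)$ be a maximizer. Keep the notation $T,s,y,t_B,b$, but now put
\[
z=\frac y{4u},\qquad c=G'\bigl(\tfrac14+z\bigr),\qquad \kappa=2cz,\qquad \alpha=\frac{2bvy}{\kappa}=\frac{4uvb}{c}.
\]
The function $K$ vanishes for $uv=\frac14$ and is positive for $uv>\frac14$. So the maximizer is interior, and
\[
bv+\frac\kappa{2u}=b(u+y)=:\lambda>0 .
\]

Let $T\to\infty$. All the following limits are uniform in $y\in(0,\gamma^2/2]$. Comparison with $u=v=T/2$ gives $G(t_B)\ge G(T^2/4)-o(1)$, so $t_B\ge(1-o(1))T^2/4$ by (G2). As $v\le T$, it follows that $u\to\infty$, and then $c\to\infty$ by (G1). Hence $\alpha\le4t_BG'(t_B)/c\to0$. Choose $P_0(\gamma)$ so that $\alpha\le\frac1{33}$ whenever $P_A\ge P_0(\gamma)$.

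Consider an admissible $\eta$ and an admissible ensemble with average $\rho$. Refining the ensemble into pure states $\psi_j$ does not decrease $\chi$. Define $\xi_\zeta$, $\cN_\zeta$, $\epsilon_x$ and $\epsilon_p$ as in the proof of Proposition \ref{prop:tangent}, with the present $\alpha$. Let $X_j$ be the outcome of measuring $\hat p$ on $\psi_j$. Equations \eqref{eq:lsi} and \eqref{eq:fisher}, applied to $2\sqrt u\,X_j$, give
\[
2\hb(X_j)+n\ln(4u)\ge n-\frac1u\Tr\psi_j|\hat x|^2 .
\]
Averaging over $j$ and using Eqs.~\eqref{eq:Ic} and \eqref{eq:epilin}, we obtain
\[
\E_jS(\cN_\zeta(\psi_j))\ge nG\bigl(\tfrac14+z\bigr)-\frac\kappa{2u}\,\epsilon_x+\kappa\hb(\xi_\zeta).
\]
Subtract this from Eq.~\eqref{eq:SB}, whose derivation did not use stationarity. Drop $D_X$ and average over $\zeta$. By convexity of $\chi$ in the channel,
\[
\chi\le nK+\lambda(\epsilon_x+\epsilon_p)+\frac\kappa2\Bigl[\alpha\bigl(\E|\xi-Z|^2-n\bigr)-2\hb(\xi|Z)\Bigr].
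\]
By the budgets and Lemma \ref{lem:loc}, the right-hand side is at most $nK$.
\end{proof}

In this proof $c$ grows only logarithmically in $T$, so the resulting $P_0(\gamma)$ is typically far larger than the threshold of Theorem \ref{thm:Q}.

\subsection{Conferencing encoders}

When the helper also knows the message, any excess variance of its state can be turned into modulation. Lemma \ref{lem:loc} is then not needed, and there is no threshold.

\begin{theorem}
\label{thm:conf}
For all $\gamma>0$ and all $P_A,P_E\ge0$,
\[
C_{\rm conf}(W_\gamma;P_A,P_E)=\max\left[G\Bigl(\bigl[u+\gamma^2s+(\sqrt m+\gamma\sqrt k)^2\bigr]v\Bigr)-G\Bigl(\frac14+\frac{\gamma^2s}{4u}\Bigr)\right].
\]
The maximum is over $u,v,s>0$ and $m,k\ge0$ with
\[
uv\ge\tfrac14,\qquad u+m+v\le2P_A+1,\qquad s+k+\frac1{4s}\le2P_E+1 .
\]
The capacity is attained by signal states that are products across channel uses.
\end{theorem}

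\begin{proof}
For achievability, start from the ensemble that defines $K$. Displace $\hat x_A$ by $\sqrt m\,\Lambda$ and $\hat x_E$ by $\sqrt k\,\Lambda$, where $\Lambda$ is a common, independent standard Gaussian.

For the converse, we may take all $\rho_j$ and $\eta_j$ in Eq.~\eqref{eq:Cconf} to be pure. In what follows, moments are normalized per mode. Let $u_j$ be the variance of $\hat x$ in $\rho_j$, and $w_j$ the second moment of $\hat p$ in $\eta_j$. Put $u=\E u_j$ and $s=1/(4\E w_j)$. By Eqs.~\eqref{eq:lsi}, \eqref{eq:fisher}, \eqref{eq:Ic} and \eqref{eq:epi},
\[
\frac1n\,\E\,S\bigl(\cN_{\eta_j}(\rho_j)\bigr)\ge\E\,G\Bigl(\frac14+\frac{\gamma^2}{16u_jw_j}\Bigr)\ge G\Bigl(\frac14+\frac{\gamma^2s}{4u}\Bigr).
\]
The last step is Jensen's inequality, since (G3) makes the function convex in $(u_j,w_j)$.

Let $v$ be the average second moment of $\hat p_A$, and $s'$ the average variance of $\hat x_E$. Let $m$ and $k'$ be the average squared means of $\hat x_A$ and $\hat x_E$. The uncertainty relation and the Cauchy--Schwarz inequality give $uv\ge\frac14$ and $s'\ge s$. With $k:=k'+s'-s$, all the constraints hold. In the average output, $\hat p_B$ has second moment $v$, and $\hat x_B$ has second moment at most
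\[
u+\gamma^2s'+(\sqrt m+\gamma\sqrt{k'})^2\le u+\gamma^2s+(\sqrt m+\gamma\sqrt k)^2 .
\]
Equation \eqref{eq:gibbs} now bounds its entropy per use by the first term of the formula.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have identified the universally degradable Gaussian unitaries. For those acting on two modes, we have evaluated the three multi-letter formulas of \cite{OMW} without restricting the helper to Gaussian or product states. The quantum and classical capacities with a helper are determined above thresholds on the sender's energy. The conferencing capacity is determined at all energies, as is the quantum capacity under a joint budget when $\gamma\le1$.

With separate budgets, we have not determined $Q_H$ or $C_H$ throughout the region below the thresholds. Remark \ref{rem:sharing} shows that time sharing matters for $Q_H$ there, and it is natural to ask whether $Q_H$ is always the concave envelope of $R^*$. On more modes, Theorem \ref{thm:class} allows commuting signal quadratures to displace the environment in non-commuting directions, a case that Theorem \ref{thm:epi} does not cover. Our capacity results also do not extend to beam splitters. For those, we do not know whether the vacuum is the best helper state when the loss is small and the sender's energy is moderate.

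\appendix

\section{Proof of Theorem \ref{thm:epi}}
\label{app:epi}

Let $\sigma$ be the state in Eq.~\eqref{eq:Sdef}. With independent copies $X^{(j)}$ and $Y^{(j)}$, and indices taken modulo $k$,
\begin{equation}
\label{eq:moments}
\Tr\sigma^k=\E\exp\Bigl(i\sum_{j=1}^k\bigl(X^{(j)}-X^{(j+1)}\bigr)\cdot Y^{(j)}\Bigr),
\qquad
S(\sigma)=\sum_{k\ge1}\frac1k\Tr\sigma(1-\sigma)^k .
\end{equation}
Each term of the series is non-negative and weakly continuous in $(P_X,P_Y)$. So $\Ent$ is weakly lower semicontinuous. By Eq.~\eqref{eq:moments}, it is invariant under translations of $X$ and of $Y$, and under a common orthogonal transformation. It is also additive on products.

For scalar Gaussians $X$ and $Y$ of variances $v$ and $y$, the state $\sigma$ is unitarily equivalent to a Gaussian mode with variances $y$ and $v+1/(4y)$. Hence $\Ent(X,Y)=G(\frac14+yv)$, which proves the equality statement.

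\subsection{A chain inequality}

Split the coordinates as $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$. We claim that
\begin{equation}
\label{eq:chain}
\Ent(X,Y)\ge\Ent(X_1,\,Y_1|Y_2)+\Ent(X_2|X_1,\,Y_2).
\end{equation}
A conditioned argument means that we insert the conditional law and average over the conditioning variable.

We may assume $S(\sigma)<\infty$. Let $\sigma_{x_1}$ be the average of $\proj{e_X}$ given $X_1=x_1$. Then
\[
S(\sigma)=\E\,S(\sigma_{X_1})+\E\,D(\sigma_{X_1}\|\sigma).
\]
In Eq.~\eqref{eq:moments} for $\sigma_{x_1}$, the first block of coordinates drops out. So the first term equals $\Ent(X_2|X_1,Y_2)$.

For the second term, measure the coordinate $y_2$. In every state $e_x$ the outcome has law $P_{Y_2}$. Up to a phase, the remaining state is $e_{x_1}\in L^2(P_{Y_1|Y_2=y_2})$. Let $\sigma^{y_2}$ be the average of these states over $X_1$. Monotonicity of the relative entropy gives
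\[
D(\sigma_{x_1}\|\sigma)\ge\int P_{Y_2}(dy_2)\,D\bigl(\proj{e_{x_1}}\,\big\|\,\sigma^{y_2}\bigr).
\]
Averaged over $x_1$, the right-hand side is $\E\,S(\sigma^{Y_2})=\Ent(X_1,Y_1|Y_2)$. This proves Eq.~\eqref{eq:chain}.

\subsection{Gaussian minimizers}

Fix $\kappa=\kappa(z)\in(0,1)$. For $\delta\ge0$ put
\[
\Phi_\delta(X,Y):=\Ent(X,Y)-\kappa\hb(X)-\kappa\hb(Y)+\delta\bigl(\E|X|^2+\E|Y|^2\bigr).
\]
We have $\hb(X)=\hb(X_1)+\hb(X_2|X_1)$ and $\hb(Y)=\hb(Y_1|Y_2)+\hb(Y_2)$. So Eq.~\eqref{eq:chain} gives
\begin{equation}
\label{eq:chainPhi}
\Phi_\delta(X,Y)\ge\Phi_\delta(X_1,\,Y_1|Y_2)+\Phi_\delta(X_2|X_1,\,Y_2).
\end{equation}
By induction on $n$, it therefore suffices to prove Eq.~\eqref{eq:epilin} for $n=1$.

Let $n=1$ and $\delta>0$. Up to an additive constant, $-\kappa\hb(X)+\delta\E X^2$ is $\kappa$ times the relative entropy of $P_X$ with respect to a fixed Gaussian. This extends $\Phi_\delta$ to all pairs of laws, with the value $+\infty$ allowed. Relative entropy has weakly compact sublevel sets, and $\Ent$ is non-negative and lower semicontinuous. So the minimizers of $\Phi_\delta$ form a non-empty, weakly compact set $\mathcal M$. They have finite entropies and variances, and by translation invariance of $\Ent$ and $\hb$ they are centred.

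Take $(X,Y)\in\mathcal M$ and independent copies $X'$, $Y'$. Put $X_\pm=(X\pm X')/\sqrt2$ and $Y_\pm=(Y\pm Y')/\sqrt2$. Additivity, orthogonal invariance and Eq.~\eqref{eq:chainPhi} give
\begin{equation}
\label{eq:double}
2\min\Phi_\delta\ge\Phi_\delta(X_+,\,Y_+|Y_-)+\Phi_\delta(X_-|X_+,\,Y_-).
\end{equation}
Hence almost every pair of laws that occurs on the right belongs to $\mathcal M$.

The first term shows that $\mathcal M$ contains a pair with first entry $X_+$. Iterating, it contains pairs whose first entries are the normalized sums of $2^k$ independent copies of $X$. By the central limit theorem and compactness, it contains a pair $(X_G,Y)$ with $X_G$ Gaussian.

Now apply Eq.~\eqref{eq:double} to this pair. Given $X_+$, the variable $X_-$ has the law of $X_G$. So the second term shows that $(X_G,Y_-)\in\mathcal M$. Iterating and using the central limit theorem again, we find a pair of Gaussians in $\mathcal M$.

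For Gaussian pairs, (G3) gives $\Phi_\delta\ge\Phi_0\ge G(\frac14+z)-\frac\kappa2\ln z$. The same lower bound therefore holds for $\Phi_\delta$ on all pairs. Letting $\delta\downarrow0$ proves Eq.~\eqref{eq:epilin}, and the choice $z=N(X)N(Y)$ gives Eq.~\eqref{eq:epi}. \qed

\section{Proof of Lemma \ref{lem:loc}}
\label{app:loc}

For $Y$ with density $f$ and finite second moment and Fisher information, let
\[
\Jt(Y):=\E|\nabla\ln f(Y)+Y|^2=J(Y)-2n+\E|Y|^2 .
\]
Let $D(Y)$ be the relative entropy of $Y$ with respect to the standard Gaussian. Then $\Delta=\Jt-2D$, so $0\le\Delta\le\Jt$. We first reverse the second inequality for sub-Gaussian vectors, up to a constant. We then decompose an arbitrary law into sub-Gaussian components.

\subsection{Sub-Gaussian vectors}

\begin{lemma}
\label{lem:subg}
If $J(Y)<\infty$ and $\E e^{\vartheta\cdot Y}\le e^{9|\vartheta|^2/2}$ for all $\vartheta\in\R^n$, then $\Jt(Y)\le22\,\Delta(Y)$.
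\end{lemma}

\begin{proof}
Let $\Lambda$ and $\Lambda'$ be standard Gaussian vectors, independent of each other and of $Y$. For $0<t<1$, the vector $Y_t=\sqrt t\,Y+\sqrt{1-t}\,\Lambda$ satisfies the same sub-Gaussian bound and has a smooth positive density $f_t$. Put
\[
w_t(y)=\nabla\ln f_t(y)+y,\qquad H(t)=\E\|\nabla w_t(Y_t)\|_{\rm HS}^2 .
\]
The de Bruijn and Bakry--\'Emery identities for the Ornstein--Uhlenbeck semigroup \cite[Sec.~5.7]{BGL} read, in this parametrization,
\[
\frac d{dt}\,2D(Y_t)=\frac{\Jt(Y_t)}t,\qquad \frac d{dt}\,\frac{\Jt(Y_t)}t=\frac{H(t)}{t^2}.
\]
Moreover $\Jt(Y_t)\le t\Jt(Y)$ and $D(Y_t)\le D(Y)$. So both functionals tend to $0$ as $t\to0$, and, by lower semicontinuity, to their values at $Y$ as $t\to1$. Integration gives
\begin{equation}
\label{eq:flow}
\Delta(Y_t)=\int_0^t\frac{H(r)}r\,dr\quad(0<t\le1),\qquad
\int_0^1\Jt(Y_t)\,dt=\frac12\Jt(Y)-\frac12\int_0^1H(t)\,dt .
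\end{equation}

We claim that, for $0<t<1$,
\begin{equation}
\label{eq:key}
\Jt(Y_t)\le11\,\Delta(Y_t)+\tfrac{28}3H(t).
\end{equation}
Write $w=w_t(Y_t)$ and $H=H(t)$. Consider the noisy observation $U=w+\sqrt{3/2}\,\Lambda'$, and put
\[
I=I(Y_t;U),\qquad m=\E[w|U],\qquad \varepsilon=\E|w-m|^2 .
\]
The gradient in $y$ of the log-likelihood of $U$, evaluated at $Y_t$, is $L=\sqrt{2/3}\,\nabla w_t(Y_t)\Lambda'$. It satisfies $\E[L|Y_t]=0$ and $\E|L|^2=\frac23H$. The conditional law of $Y_t$ given $U$ has score $w-Y_t+L$, so its average Fisher information is $J(Y_t)+\frac23H$. Applying Eq.~\eqref{eq:lsi} to these conditional laws gives
\begin{equation}
\label{eq:info}
2I\le\Delta(Y_t)+\tfrac23H .
\end{equation}

By the I-MMSE formula \cite{GSV}, $I=I(w;U)$ is half the integral of the minimum mean square error of $w$ over signal-to-noise ratios from $0$ to $\frac23$. That error is non-increasing and ends at $\varepsilon$. Hence $\varepsilon\le3I$.

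A score has mean zero, so $m=\E[Y_t-L|U]$. Since $\E[w\cdot L]=0$, it follows that
\[
\E|m|^2=\E[m\cdot Y_t]+\E[(w-m)\cdot L].
\]
Apply the variational formula for relative entropy to the law of $Y_t$ given $U$, with the test function $m\cdot y/9$. By the sub-Gaussian bound, $\E[m\cdot Y_t]\le9I+\frac12\E|m|^2$. Also,
\[
2\E[(w-m)\cdot L]\le\tfrac13\varepsilon+3\E|L|^2=\tfrac13\varepsilon+2H .
\]
Therefore $\E|m|^2\le18I+\frac13\varepsilon+2H$, and
\[
\Jt(Y_t)=\varepsilon+\E|m|^2\le22I+2H .
\]
Together with Eq.~\eqref{eq:info}, this proves Eq.~\eqref{eq:key}.

Finally, integrate Eq.~\eqref{eq:key} over $t$ and use Eq.~\eqref{eq:flow}:
\[
\frac12\Jt(Y)\le\int_0^1\Bigl[11(1-t)+\Bigl(\frac{28}3+\frac12\Bigr)t\Bigr]\frac{H(t)}t\,dt\le11\,\Delta(Y).\qedhere
\]
\end{proof}

\subsection{The decomposition}

Let $f$ be the density of $\xi$. Its second moment and Fisher information are finite, by Eq.~\eqref{eq:fisher}. We take $Z$ to be an optimal reproduction variable for quadratic distortion, in the sense of rate-distortion theory \cite{Csiszar}.

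Let $\varphi(y)=e^{-|y|^2/18}$, and maximize $\E\ln(\pi*\varphi)(\xi)$ over measures $\pi$ on $\R^n$ of mass at most one. This set is vaguely compact. The functional is upper semicontinuous by Fatou's lemma, and it is finite at a unit point mass. So there is a maximizer $\pi$, and it has mass one. Put
\[
\omega=\pi*\varphi,\qquad \beta(\zeta)=\E\,\frac{\varphi(\xi-\zeta)}{\omega(\xi)} .
\]
Mix $\pi$ with a point mass at $\zeta$ and let the weight of the latter tend to zero. Monotone convergence gives $\beta(\zeta)\le1$ for every $\zeta$. Since $\int\beta\,d\pi=1$, we have $\beta=1$ almost everywhere with respect to $\pi$.

Given $\xi=y$, let $Z$ have the law $\varphi(y-\zeta)\,\pi(d\zeta)/\omega(y)$. Then $Z$ has law $\pi$, and the density of $\xi$ given $Z=\zeta$ is
\[
f_\zeta(y)=f(y)\,\varphi(y-\zeta)/\omega(y).
\]
Let $\xi_\zeta$ have the law of $\xi-\zeta$ given $Z=\zeta$. Completing the square gives
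\[
\E e^{\vartheta\cdot\xi_\zeta}=e^{9|\vartheta|^2/2}\,\beta(\zeta+9\vartheta)\le e^{9|\vartheta|^2/2}.
\]
In particular $\xi_\zeta$ is centred. Thus $\E[\xi|Z]=Z$, the vector $Z$ is square integrable, and $d:=\E|\xi-Z|^2\le\E|\xi|^2$.

Write $J_Z$, $\Jt_Z$ and $\Delta_Z$ for the averages of $J(\xi_\zeta)$, $\Jt(\xi_\zeta)$ and $\Delta(\xi_\zeta)$ over $\zeta$. Differentiating $f_\zeta$ gives
\[
\nabla\ln f_\zeta(y)=\nabla\ln f(y)+\tfrac19\bigl(\zeta-\E[Z|\xi=y]\bigr).
\]
With $\nu:=\E\bigl|Z-\E[Z|\xi]\bigr|^2$, it follows that $J_Z=J(\xi)+\nu/81$. This is finite, so $\Jt_Z$, $\Delta_Z$ and $\hb(\xi|Z)$ are finite too. Moreover, $\nabla\ln f_Z(\xi)+\xi-Z$ equals $-\frac89Z$ plus a function of $\xi$, so $\Jt_Z\ge64\nu/81$. Together with Lemma \ref{lem:subg}, we have
\begin{equation}
\label{eq:two}
J_Z-J(\xi)\le\frac{\Jt_Z}{64},\qquad \Delta_Z\ge\frac{\Jt_Z}{22}.
\end{equation}

By definition, $\Jt_Z=J_Z-2n+d$ and $\Delta_Z=J_Z-n+2\hb(\xi|Z)$. So for every $a\le\frac1{33}$, Eq.~\eqref{eq:two} gives
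\begin{align}
a(d-n)-2\hb(\xi|Z)-(1-a)\bigl(J(\xi)-n\bigr)
&=a\Jt_Z-\Delta_Z+(1-a)\bigl(J_Z-J(\xi)\bigr)\nonumber\\
&\le\Bigl(a-\frac1{22}+\frac{1-a}{64}\Bigr)\Jt_Z\le0 .\label{eq:a}
\end{align}

It remains to bring in the energy. By Eq.~\eqref{eq:fisher},
\[
\Tr\eta\,(|\hat x|^2+|\hat p|^2)\ge s\,d+\frac{J(\xi)}{4s},
\qquad\text{that is,}\qquad J(\xi)-n\le4s\,\epsilon_E-4s^2(d-n).
\]
Insert this into Eq.~\eqref{eq:a} with $a=(\alpha-4s^2)/(1-4s^2)$. The hypothesis on $\alpha$ says exactly that $a\le\frac1{33}$. Since $a+4s^2(1-a)=\alpha$ and $1-a=(1-\alpha)/(1-4s^2)$, we obtain Eq.~\eqref{eq:loc}. \qed

\section{Proof of Theorem \ref{thm:class}}
\label{app:class}

By symmetry between $B$ and $F$, it suffices to treat degradability. Let $\cV$ be the real span of all input quadratures, with the symplectic form $\Omega$ given by the commutator. It has two decompositions into mutually orthogonal symplectic subspaces,
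\[
\cV=\cV_A\oplus\cV_E=\cV_B\oplus\cV_F .
\]
Write $v=(v_A,v_E)$, and let $\chi_\rho(a)=\Tr\rho e^{ia}$ be the characteristic function. The outputs $\cN_\eta(\rho)$ and $\widetilde\cN_\eta(\rho)$ have characteristic function $\chi_\rho(v_A)\chi_\eta(v_E)$, restricted to $\cV_B$ and $\cV_F$ respectively. The condition $\boldsymbol O\boldsymbol\Sigma\boldsymbol O^\top=0$ says that $\Omega$ vanishes on $\mathcal L:=\{v_A:v\in\cV_F\}$.

\subsection{Sufficiency}

If $\Omega$ vanishes on $\mathcal L$, then $\mathcal L$ commutes with $\cV_F$, so $\mathcal L\subset\cV_B$. Bob measures the commuting quadratures in $\mathcal L$, and obtains a value $\hat a$ for each $a\in\mathcal L$. The map $v\mapsto v_E$ preserves $\Omega$ on $\cV_F$, so $\chi_\eta(v_E)$ is the characteristic function of a state of $F$. Bob prepares this state and displaces each quadrature $v$ by the value measured for $v_A$. The result is $\widetilde\cN_\eta(\rho)$.

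\subsection{Necessity}

Assume universal degradability, and consider the subspaces
\[
\cV_0=\{v\in\cV_F:(v_A,0)\in\cV_B\},\qquad \cV_1=\{v\in\cV_F:(v_A,-v_E)\in\cV_B\}.
\]
We first show that $\cV_F=\cV_0\cup\cV_1$. Suppose that $(a,f)\in\cV_F$ lies in neither. We will find a state $\eta$ and a neighbourhood $\mathcal U$ of $a$ such that
\begin{equation}
\label{eq:hole}
\chi_\eta(f)\ne0,\qquad \chi_\eta(w_E)=0\ \text{ for all }w\in\cV_B\text{ with }w_A\in\mathcal U .
\end{equation}
A smooth function with compact support in $\mathcal U$ is the characteristic function of a trace class operator $\Xi$. If it does not vanish at $a$, then Eq.~\eqref{eq:hole} gives $\cN_\eta(\Xi)=0$ and $\widetilde\cN_\eta(\Xi)\ne0$. This contradicts degradability.

If no $w\in\cV_B$ has $w_A=a$, the same is true near $a$, and the vacuum satisfies Eq.~\eqref{eq:hole}. Otherwise, choose $(a,f_0)\in\cV_B$ and let $\mathcal K=\cV_B\cap\cV_E$. None of $f_0$, $f_0+f$ and $f_0-f$ lies in $\mathcal K$. Indeed, these three cases would put $(a,f)$ in $\cV_0$, in $\cV_1$, and in $\cV_B\cap\cV_F=\{0\}$, respectively. So there is a linear functional $\ell$ on $\cV_E$ that vanishes on $\mathcal K$ and satisfies $\ell(f_0)\notin\{0,\pm\ell(f)\}$.

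Let $\hat r$ be the quadrature of $E$ that each Weyl operator $e^{ik}$, $k\in\cV_E$, shifts by $\ell(k)$. Let $\mathcal H_\delta$ be its spectral subspace for the interval $[0,\delta]$. We choose a pure state $\eta$ as follows.
\begin{itemize}
\item If $\ell(f)\ne0$, take $\delta<|\ell(f)|$ and a unit vector $\phi\in\mathcal H_\delta$. The state $(\phi+e^{if}\phi)/\sqrt2$ has $\chi_\eta(f)=\frac12$.
\item If $\ell(f)=0$, then $e^{if}$ is unitary on $\mathcal H_\delta$. So some unit vector in $\mathcal H_\delta$ has $\chi_\eta(f)\ne0$.
\end{itemize}
In both cases, $\chi_\eta(k)=0$ unless $\ell(k)$ is within $\delta$ of $\{0,\pm\ell(f)\}$. Since $\ell$ vanishes on $\mathcal K$, the number $\ell(w_E)$ is a linear function of $w_A$ for $w\in\cV_B$. It equals $\ell(f_0)$ at $w_A=a$. So Eq.~\eqref{eq:hole} holds when $\delta$ and $\mathcal U$ are small enough.

A vector space is not the union of two proper subspaces. Hence $\cV_F=\cV_0$ or $\cV_F=\cV_1$. In the first case $\mathcal L\subset\cV_B$ commutes with $\cV_F$, so $\Omega$ vanishes on $\mathcal L$, as required.

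It remains to exclude $\cV_F=\cV_1\ne\{0\}$. In that case, for all $v,v'\in\cV_F$,
\[
\Omega(v_A,v_A')=\Omega(v_E,v_E')=\tfrac12\Omega(v,v').
\]
So, up to local Gaussian unitaries, $W$ consists of balanced beam splitters, with all remaining modes going directly to Bob. Put every input except those of one beam splitter in the vacuum. It follows that a single balanced beam splitter is degradable for every pure $\eta$.

For that beam splitter, reflecting $\eta$ through the origin of phase space exchanges $\cN_\eta$ and $\widetilde\cN_\eta$. It would thus also be anti-degradable, and have zero quantum capacity, for every pure $\eta$. However, Lami, Plenio, Giovannetti and Holevo \cite{LPGH} proved that at every transmissivity in $(0,1]$, including $\frac12$, some pure environment state gives positive quantum capacity. This contradiction completes the proof. \qed

\end{document}
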